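# Approximation Schemes for Reverse and Upgrading $p$-Median Problems on Minor-Free Networks with Bounded Speed-Up

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the reverse $p$-median problem, edges are shortened within a budget so as to minimize the total weighted distance to $p$ given facilities. In the upgrading $p$-median problem the facilities are chosen at the same time. We show that both problems have deterministic polynomial time approximation schemes on undirected planar networks, and on undirected networks excluding any fixed minor. We assume that the vertex weights are nonnegative and that no edge can be shortened by more than a fixed factor. The number $p$ is part of the input, the cost functions are arbitrary nondecreasing functions, and neither the budget nor the number of facilities is exceeded. Unless $\mathcal P=\mathcal{NP}$, neither the excluded minor nor the bound on the shortening can be dropped, and there is no fully polynomial scheme. The main tool is a refinement of Baker's technique in which different vertices store distances with different precision.

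**Keywords:** Reverse optimization, network upgrading, median problems, approximation schemes, excluded minors.

## 1 Introduction

Access to a service can be improved by placing facilities well and by making the roads to them faster. If the facilities are fixed and only the roads are improved, one obtains a reverse location problem. If both decisions are taken together, one obtains an upgrading problem. Road networks are nearly planar, and an improvement typically speeds up a road by a moderate factor. This paper gives polynomial time approximation schemes (PTAS) for the two median problems in such a setting: the network excludes a fixed minor and the speed-up of every edge is bounded by a constant.

Exact polynomial algorithms are known for very special networks. Berman, Ingco and Odoni [4] treated one facility on a tree. Burkard, Gassner and Hatzl solved the reverse 1-median problem on a cycle [5] and, in $\mathcal O(n\log n)$ time for unit costs, the reverse 2-median problem on trees [6]. They showed that general graphs admit no constant approximation ratio unless $\mathcal P=\mathcal{NP}$ [5], and they asked for further graph classes and cost functions [6]. Related models on general networks have been attacked by integer programming and heuristics, see Maya Duque et al. [21], Melkote and Daskin [22] and Salazar et al. [24]. For bounded speed-up, our results determine exactly which minor-closed classes admit a PTAS, assuming $\mathcal P\ne\mathcal{NP}$.

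The difficulty is that costs and lengths are unrelated. For minimizing their sum, Meyerson, Munagala and Plotkin [23] obtained a logarithmic ratio. For planar length-constrained trees, Hershkowitz and Huang [18] obtained a polylogarithmic ratio, see also Chekuri and Jain [8]. These problems have no bound on the speed-up. When the lengths are fixed, Cohen-Addad, Klein and Mathieu [11] gave a PTAS for the $p$-median problem on minor-free graphs by local search. This is the special case of our upgrading problem in which no edge can be shortened. Cohen-Addad, Pilipczuk and Pilipczuk [13] gave a PTAS for planar facility location by dynamic programming.

Minor-free metrics can be embedded with small expected distortion into graphs of polylogarithmic treewidth (Cohen-Addad et al. [12]) and even of logarithmic treewidth (Le [20]). A dynamic program for our problems, however, has to store a distance for every vertex of a bag. With the usual rounding this takes about $\log\log n$ bits per vertex, so the tables are not of polynomial size. We overcome this by a graded version of Baker's technique [3]. Every vertex receives its own number of bits, such that each bag holds $\mathcal O(1/\delta)$ bits in total and the average rounding error at each vertex is at most $\delta$.

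Section 2 defines the problems, shows that the assumptions are needed, and transforms both problems to an auxiliary extension problem. The main results are Theorems 2.3 and 2.7. Section 3 proves the theorem on graded precision, and Section 4 uses it to solve the extension problem.

## 2 Problem Formulation

A *network* is a connected undirected graph $G=(V,E)$ on $n$ vertices with vertex weights $w_v\ge0$, edge lengths $l_e>0$, bounds $0\le u_e<l_e$ and nondecreasing cost functions $f_e:[0,u_e]\to\mathbb R_+$ with $f_e(0)=0$. All data are rational, and the $f_e$ can be evaluated in polynomial time. Linear costs, fixed charges and discrete upgrade levels are all covered. The network has *speed-up at most* $\rho$ if
$$l_e\le\rho\,(l_e-u_e)\qquad\text{for all }e\in E.$$

A *reduction* is a vector $x$ with $0\le x_e\le u_e$. Its cost is $f(x)=\sum_e f_e(x_e)$. Path lengths and distances with respect to $l-x$ are denoted by $l^x$ and $d^x$, and $d=d^0$. Thus $d/\rho\le d^x\le d$. We *combine* reductions by taking their componentwise maximum, which costs at most the sum of their costs.

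Given candidate sites $C\subseteq V$, an integer $p$ and a budget $B$, the *upgrading $p$-median problem* is
$$\min\ z(F,x)=\sum_{v\in V}w_v\,d^x(v,F)\qquad\text{s.t.}\quad F\subseteq C,\quad 1\le|F|\le p,\quad f(x)\le B.$$
The *reverse $p$-median problem* is the case $|C|=p$. The optimal value is denoted by $\mathrm{OPT}$.

**Proposition 2.1.** *Unless $\mathcal P=\mathcal{NP}$, the following holds for the reverse $p$-median problem with $f_e(x_e)=x_e$.*

1. *For every fixed rational $\rho>1$, there is no PTAS on general networks with speed-up at most $\rho$, and no fully polynomial scheme on planar ones.*
2. *Without a bound on the speed-up, no constant ratio can be achieved in polynomial time on planar networks.*

*Proof.* The objective is concave in $x$. Hence, if all reducible edges have the same bound $u$ and $B=ku$ for an integer $k$, some optimal solution reduces at most $k$ edges, each of them fully.

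Take the incidence graph of a set system on $m$ elements, with irreducible edges of length $\rho$. Join every set to a facility of its own by an edge of length $\rho$ with $u=\rho-1$. The elements have weight 1 and all other vertices weight 0. The optimal value is $(\rho+1)m+(\rho-1)m'$, where $m'$ is the least number of elements left uncovered by $k$ sets. It is $\mathcal{NP}$-hard to distinguish $m'=0$ from $m'\ge m/3$ [15]. Vertex cover in planar graphs is $\mathcal{NP}$-hard [16] and yields a planar network. This proves the first claim.

It is $\mathcal{NP}$-hard to decide whether given terminals in a grid can be connected by $k$ edges [16]. Place the facility at one terminal, give weight 1 to the terminals and 0 to all other vertices, and put $l_e=1$ and $u=1-1/\rho$. The optimal value is at most $n^2/\rho$ if the answer is yes, and at least 1 otherwise. Choosing $\rho=n^3$ proves the second claim. □

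From now on $G$ has no $K_t$ minor, where $t\ge4$ is fixed, and the speed-up is at most $\rho$. Planar networks are covered by $t=5$. Constants in running times may depend on $t$.

### 2.1 The Extension Problem

Let a nonempty set $S\subseteq V$ of existing facilities be given, and put $D(v)=d(v,S)$. Every vertex $a\notin S$ has a possibly empty list of *options* $(k,c,\zeta)$, where $k\in\{0,\dots,n\}$ and $c,\zeta\ge0$. A *plan* $X$ consists of a set $F\subseteq V\setminus S$, one option $(k_a,c_a,\zeta_a)$ for every $a\in F$, and a reduction $x$. Its size, cost and value are
$$k(X)=\sum_{a\in F}k_a,\qquad c(X)=f(x)+\sum_{a\in F}c_a,\qquad z(X)=z(S\cup F,x)+\sum_{a\in F}\zeta_a .$$
An *ordinary site* has the single option $(1,0,0)$. A set $F_0$ is *$\varepsilon$-scattered* if $d(a,a')>\varepsilon D(a)$ for all distinct $a,a'\in F_0$. The following theorem is proved in Sections 3 and 4.

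**Theorem 2.2.** *Let the network be $K_t$-minor-free with speed-up at most $\rho$, and let $0<\varepsilon<1$. In time $n^{\mathcal O((\rho/\varepsilon)^{t+2})}$ times a polynomial in the input length, one can compute a list of plans with the following property. For every plan $X$ and every $\varepsilon$-scattered subset $F_0$ of its set $F$, the list contains a plan $X'$ with*
$$k(X')\le k(X),\qquad c(X')\le c(X),\qquad z(X')\le(1+\varepsilon)z(X)+\varepsilon\sum_{v\notin F_0}w_vD(v).$$

### 2.2 The Reverse $p$-Median Problem

Take $S=C$ and allow no options. Then $\sum_v w_vD(v)\le\rho\,\mathrm{OPT}$. Apply Theorem 2.2 with accuracy $\varepsilon/(2\rho)$ and $F_0=\emptyset$, and select the best plan of cost at most $B$. This gives the first main result.

**Theorem 2.3.** *On $K_t$-minor-free networks with speed-up at most $\rho$, a feasible solution of the reverse $p$-median problem of value at most $(1+\varepsilon)\mathrm{OPT}$ can be found in time $n^{\mathcal O((\rho^2/\varepsilon)^{t+2})}$ times a polynomial in the input length.*

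### 2.3 The Upgrading $p$-Median Problem

Here there are no existing facilities. We introduce artificial ones and show that they can be removed afterwards. Let $\alpha\le1/(3\rho)$ be the reciprocal of an integer. In this subsection $\mathcal O(\cdot)$ hides absolute constants. Fix an optimal solution $(F^*,x^*)$ and put $\varphi(v)=d^{x^*}(v,F^*)$.

First compute a 6-approximate solution $L\subseteq C$ of the classical $p$-median problem [2], and let $Z$ be its value. Then $\mathrm{OPT}\le Z\le6\rho\,\mathrm{OPT}$, and we may assume $Z>0$. The elements of $L$ are called *centers*.

Next we thin out $L$ in a reverse greedy manner (cf. [9]). Assign every vertex to its nearest center, breaking ties by a fixed order. Let $W_s$ be the weight assigned to $s$, and let $\nu_s=d(s,L\setminus\{s\})$. Deleting $s$ increases $z(L,0)$ by at most $W_s\nu_s$. We repeatedly delete a center minimizing $W_s\nu_s$ and update these numbers. We stop when one center is left or the next deletion would raise the sum of the minima above $Z$. From now on $L$, $W_s$ and $\nu_s$ refer to the final set. It satisfies $z(L,0)\le2Z$, and therefore
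$$\sum_v w_v\bigl(2d(v,L)+\rho\varphi(v)\bigr)\le5\rho Z.\tag{1}$$

Suppose that $L=\{s\}$. For every $a\in C$ apply Theorem 2.2 with accuracy $\alpha$, with $S=\{a\}$, and with ordinary sites $C\setminus\{a\}$. If $a$ is the vertex of $F^*$ nearest to $s$, then $d(v,a)\le2d(v,L)+\rho\varphi(v)$. By (1) we obtain a feasible solution of value at most $\mathrm{OPT}+\mathcal O(\alpha\rho)Z$.

So let $|L|\ge2$ and $\mu=\min_sW_s\nu_s$. Let $L'$ arise from $L$ by one more deletion, and let $M$ be the total number of deletions leading to $L'$. The successive minima do not decrease. Hence
$$Z<M\mu,\qquad |L'|\le p-M,\qquad z(L',0)\le2M\mu.\tag{2}$$
Attach to every center $s$ a new leaf $\bar s$ of weight 0 by an irreducible edge of length $\nu_s/\alpha$. The resulting network $G^+$ is $K_t$-minor-free. Let $S$ be the set of the new leaves.

**Lemma 2.4.** *Given $F\subseteq C$ with $|F|\le p$ and a reduction $x$ with $z(S\cup F,x)\le2Z$, one can find in polynomial time a set $F'\subseteq C$ with $1\le|F'|\le p$ and $z(F',x)\le z(S\cup F,x)+24\alpha\rho Z$.*

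*Proof.* Start with $F_1=F$. Scan the centers in order of nondecreasing $\nu_s$, and add $s$ to $F_1$ if $d^x(s,F_1)>\nu_s/\alpha$. At the end every $s$ is at least as close to $F_1$ as to $\bar s$. Thus $z(F_1,x)\le z(S\cup F,x)$.

Every added center $s$ satisfies $d^x(s,S\cup F)\ge\nu_s/\alpha$. Otherwise $d^x(s,s')+\nu_{s'}/\alpha<\nu_s/\alpha$ for some center $s'$. Then $s'$ was scanned earlier, and $s$ would not have been added. Consequently $d^x(v,S\cup F)+d(v,L)\ge\nu_s/\alpha$ for all $v$ assigned to $s$. If $j$ centers are added, summation gives $j\mu/\alpha\le4Z$.

Suppose that $j'=|F_1|-p>0$. We close facilities by a standard exchange argument (cf. [2, 10]). For every center in $L'$, protect a vertex of $F_1$ nearest to it with respect to $d$. At least $M+j'$ vertices of $F_1$ are unprotected. Every $v$ is within distance $2d(v,L')+\rho\,d^x(v,F_1)$ of a protected vertex. Charge $w_v$ times this amount to the facility serving $v$. By (2) the charges add up to at most $4M\mu+2\rho Z\le6\rho M\mu$. Deleting the $j'$ unprotected facilities of smallest charge increases the objective by at most $6\rho\mu j'\le6\rho\mu j\le24\alpha\rho Z$. □

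Theorem 2.2 cannot yet be applied to $G^+$, because $D(v)$ is too large for vertices very close to a center. These vertices are handled in separate instances.

Let $\gamma\in\{\alpha^{3i}:i=1,\dots,1/\alpha\}$ and $R_s=\gamma\nu_s$. A vertex $v$ assigned to $s$ is *borderline* if $\alpha^2R_s<d(v,s)\le R_s/\alpha$. Put $e_v=d(v,L)$ for borderline vertices and $e_v=0$ otherwise. Every vertex is borderline for at most one $\gamma$, so we can choose $\gamma$ with
$$\sum_vw_ve_v\le2\alpha Z.\tag{3}$$
All vertices within distance $R_s/\alpha<\nu_s/2$ of $s$ are assigned to $s$. In particular, the *cores* $U_s=\{v:d(v,s)\le R_s\}$ are disjoint. We solve two kinds of instances.

* *Core instances.* For every $s\in L$ and every $a\in C$ with $d(a,s)\le\alpha R_s$, take $G$ with all weights outside $U_s$ set to zero. The existing facility is $a$, and $C\setminus\{a\}$ consists of ordinary sites. Apply Theorem 2.2 with accuracy $\alpha$.
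* *Main instance.* Take $G^+$ with existing facilities $S$, and move the weight of every core to its center. Call the new weights $w'$. For every plan $Y$ computed in one of its core instances, the center $s$ gets the option $(k(Y)+1,c(Y),z(Y))$. Candidates $a$ with $d(a,s)>\alpha R_s$ for all $s$ are ordinary sites. Apply Theorem 2.2 with accuracy $\beta=\alpha^3\gamma$.

**Lemma 2.5.** *A plan $X$ of the main instance yields a set $\hat F\subseteq C$ and a reduction $\hat x$ with $|\hat F|\le k(X)$, $f(\hat x)\le c(X)$ and $z(S\cup\hat F,\hat x)\le(1+2\alpha\rho)z(X)+2\alpha Z$, where the left-hand side refers to the weights $w$.*

*Proof.* Let $X$ use $F$ and $x$. Replace every center $s\in F$ by the facilities of the chosen core plan, including its existing facility, and combine all reductions. The vertices of $U_s$ then contribute at most $\zeta_s$.

A vertex $v\notin U_s$ that is served by $s$ in $X$ travels at most $\alpha R_s\le\alpha\rho\,d^x(v,s)$ further. Finally, let $s$ be a center not in $F$. Then $d^x(s,S\cup F)\ge\alpha R_s/\rho$. Hence every $v\in U_s$ reaches $s$ within distance $e_v+\alpha^2R_s\le e_v+\alpha\rho\,d^x(s,S\cup F)$. Summation and (3) complete the proof. □

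**Lemma 2.6.** *The list of the main instance contains a plan of size at most $p$, cost at most $B$ and value at most $\mathrm{OPT}+\mathcal O(\alpha\rho)Z$.*

*Proof.* Let $a_s$ be a vertex of $F^*$ nearest to $s$. Call $s$ and its core *active* if $d(s,a_s)\le\alpha R_s$, and let $F_0$ be the set of active centers.

For an active $s$, consider the plan of the core instance $(s,a_s)$ that uses the facilities $F^*\cap U_s$ and the reduction $x^*$ on the edges inside $U_s$. Let $v\in U_s$. If $d(v,s)\le\alpha R_s$, then $\varphi(v)\le2\alpha R_s$. The optimal path of $v$ then stays within distance $3\alpha\rho R_s\le R_s$ of $s$ and is still available. Otherwise $v$ is borderline and $d(v,a_s)\le2e_v$. In both cases $v$ has distance at most $\varphi(v)+2e_v$ in this plan.

Moreover, $d(v,a_s)\le2d(v,L)+\rho\varphi(v)$. By Theorem 2.2, (1) and (3), the active centers therefore have options that need no more facilities and no more budget than these plans, and that satisfy
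$$\sum_{s\in F_0}\zeta_s\le\sum_{s\in F_0}\sum_{v\in U_s}w_v\varphi(v)+\mathcal O(\alpha\rho)Z.\tag{4}$$
Let the plan $X$ use these options and the vertices of $F^*$ outside the active cores, which are ordinary sites. Call its facility set $F$. Its reduction $x$ is zero inside the active cores and agrees with $x^*$ elsewhere. Then $k(X)\le p$ and $c(X)\le B$.

For every $v$ outside the active cores we claim that
$$d^x(v,F)\le(1+2\alpha\rho)\varphi(v)+e_v.\tag{5}$$
This is clear if the optimal path of $v$ avoids the active cores. Otherwise let $U_s$ be the first one that it meets, so that $d^x(v,s)\le\varphi(v)+R_s$. If $d(v,s)>R_s/\alpha$, then $\varphi(v)\ge R_s/(2\alpha\rho)$. If not, $v$ is borderline and $d(v,s)=e_v$. In both cases (5) follows.

For an inactive $s$ we have $\varphi(s)>\alpha R_s/\rho$. Every $v\in U_s$ then satisfies $\varphi(s)\le\varphi(v)+e_v+\alpha\rho\varphi(s)$, and thus
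$$\varphi(s)\le(1+2\alpha\rho)(\varphi(v)+e_v).\tag{6}$$
Now (3)–(6) give $z(X)\le\mathrm{OPT}+\mathcal O(\alpha\rho)Z$.

The set $F_0$ is $\beta$-scattered, since $d(s,s')\ge\nu_s\ge\alpha D(s)$. It remains to bound the error term of Theorem 2.2. A vertex $v$ outside all cores has $D(v)\le2d(v,L)/(\alpha\gamma)$. An inactive center has $D(s)\le R_s/(\alpha\gamma)\le\rho\varphi(s)/(\alpha^2\gamma)$. Together with (6) this gives $\beta\sum_{v\notin F_0}w'_vD(v)=\mathcal O(\alpha\rho)Z$. □

We select the best listed plan of size at most $p$ and cost at most $B$, and apply Lemma 2.5. If $\alpha\rho$ is small enough, the resulting value is at most $2Z$. Lemma 2.4 then gives a feasible solution of value at most
$$\mathrm{OPT}+\mathcal O(\alpha\rho)Z=\bigl(1+\mathcal O(\alpha\rho^2)\bigr)\mathrm{OPT}.$$
It suffices to take $\alpha$ of order $\varepsilon/\rho^2$. Since $\beta\ge\alpha^{3+3/\alpha}$, we have the second main result.

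**Theorem 2.7.** *For all fixed $t$ and $\rho$, the upgrading $p$-median problem on $K_t$-minor-free networks with speed-up at most $\rho$ has a deterministic PTAS. The computed solution has at most $p$ facilities and costs at most $B$.*

## 3 Structural Investigations

In this section $Q$ is an arbitrary $K_t$-minor-free graph on at most $n$ vertices. The set of neighbors of $U$ outside $U$ is denoted by $N(U)$. Functions on vertices are extended to sets by summation.

**Definition 3.1.** A *precision assignment* is a function $b:V(Q)\to\{0,1,2,\dots\}$ together with a tree decomposition of $Q$. Its *width* is the maximum of $b(X)$ over all bags $X$.

A vertex $v$ will store numbers with $b(v)$ bits and hence with relative error $2^{-b(v)}$. Vertices with $b(v)=0$ store nothing, like the deleted vertices in Baker's technique. Deleting a $\delta$-fraction of the vertices and giving $\log(1/\delta)$ bits to the others leads to average error $\mathcal O(\delta)$ at width $\mathcal O(\delta^{-1}\log\delta^{-1})$. Our aim is to remove the logarithm.

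We need a separator theorem with vertex costs. The planar case is due to Djidjev [14]. The proof below adapts that of Alon, Seymour and Thomas [1].

**Lemma 3.2.** *Let $c,\omega:V(Q)\to\mathbb R_+$ and $\ell>0$ with $\sum_vc(v)^2\le\ell^2$. In polynomial time one can find a set $X$ with $c(X)\le t^2\ell$ such that every component of $Q-X$ has weight at most $\omega(V(Q))/2$.*

*Proof.* Call a set *heavy* if its weight exceeds $\omega(V(Q))/2$. We maintain a heavy connected set $Y$ and disjoint, connected, pairwise adjacent sets $J_1,\dots,J_k$ outside $Y$ such that
$$N(Y)\subseteq J_1\cup\dots\cup J_k,\qquad c(N(Y)\cap J_i)\le t\ell\quad\text{for all }i.$$
Initially $Y$ is the heavy component of $Q$ and $k=0$. If there is no such component, take $X=\emptyset$.

In each round we first discard the sets $J_i$ that are not adjacent to $Y$. Then $k\le t-2$, because $Q$ has no $K_t$ minor. Let $A_i=N(J_i)\cap Y$. For $v\in Y$ let $a_i(v)$ be the least total vertex cost of a path from $A_i$ to $v$ in $Q[Y]$. We define a set $X_0\subseteq Y$ with $c(X_0)\le t\ell$, distinguishing two cases.

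1. Some $v\in Y$ has $a_i(v)\le\ell$ for all $i$. Let $X_0$ consist of $v$ and the corresponding paths.
2. There is no such vertex. For $0\le\theta\le\ell$ put $X_i(\theta)=\{v\in Y:a_i(v)-c(v)\le\theta<a_i(v)\}$. Since $\int_0^\ell c(X_i(\theta))\,d\theta\le\ell^2$, there is a $\theta_i$ with $c(X_i(\theta_i))\le\ell$. Let $X_0=\bigcup_iX_i(\theta_i)$. On a path in $Q[Y]$ starting in $A_i$, the first vertex with $a_i>\theta_i$ lies in $X_i(\theta_i)$. Hence every component of $Q[Y]-X_0$ misses some $A_i$.

If $Q[Y]-X_0$ has no heavy component, return $X=N(Y)\cup X_0$. Otherwise let $Y'$ be its heavy component. In the first case we continue with $Y'$ and the additional set $J_{k+1}=X_0$.

In the second case let $Y'$ miss $A_i$. Let $J_i'$ be the component of $Q[J_i\cup(Y\setminus Y')]$ containing $J_i$, and let $Y''$ be the component of $Q[Y\setminus J_i']$ containing $Y'$. Suppose that $v\in J_i'$ is adjacent to $u\in Y''$. Then $u\in Y'$ by the maximality of $J_i'$, and $v\notin J_i$ because $Y'$ misses $A_i$. Thus $v\in X_0$. We may therefore continue with $J_i'$ and $Y''$. Since $\emptyset\ne A_i\subseteq J_i'$, the set $Y$ shrinks in this case as well. □

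**Lemma 3.3.** *Let $q$ be a power of two with $q\ge12t^2\log_2q$, and let $g:V(Q)\to\mathbb R_{>0}$. In time polynomial in $q$ and the input length, one can find a precision assignment of width at most $18t^2q$ with*
$$\sum_vg(v)\,2^{-b(v)}\le\frac{320\,t^2}{q}\,g(V(Q)).$$

*Proof.* At the expense of a factor 2, assume that all $g(v)$ are integer powers of two. For an integer power of two $\theta$ and $g(v)=2^m\theta$, define
$$c_\theta(v)=\begin{cases}2^m&\text{if }m\le0,\\ m+1&\text{if }m\ge0.\end{cases}$$
Halving $\theta$ increases $c_\theta(v)$, by a factor of at most 2. Summation over all $\theta$ gives
$$\sum_\theta\theta\,c_\theta(v)^2=g(v)\Bigl(\sum_{m<0}2^m+\sum_{m\ge0}(m+1)^22^{-m}\Bigr)=13\,g(v).\tag{7}$$

We process connected sets $U$ recursively, starting with the components of $Q$. When $U$ is processed, $b$ is already defined on $N(U)$, has values at most $\log_2q$, and satisfies $b(N(U))\le12t^2q$. Let $\theta=\theta(U)$ be the largest power of two with $\sum_{v\in U}c_\theta(v)^2\ge q^2$. Then
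$$q^2\le\sum_{v\in U}c_\theta(v)^2<4q^2.\tag{8}$$
Apply Lemma 3.2 twice with $\ell=3q$.

* The set $X_1$ is computed in $Q[U]$ for the costs $c_\theta$ and the weights $c_\theta^2$. It is nonempty.
* The set $X_2$ is computed in $Q[U\cup N(U)]$. Vertices of $U$ have cost $c_\theta$ and weight 0. Vertices of $N(U)$ have cost and weight $b$. This is allowed since $\sum_{v\in N(U)}b(v)^2\le q^2$.

Let $X=(X_1\cup X_2)\cap U$. For $v\in X$ with $g(v)=2^m\theta$, set $b(v)=\min\{\max\{m,0\},\log_2q\}$. Then
$$b(v)\le c_\theta(v),\qquad g(v)2^{-b(v)}\le\theta c_\theta(v)+g(v)/q.\tag{9}$$
Create the bag $X\cup N(U)$, which holds at most $18t^2q$ bits. Its children are the bags of the components $U'$ of $Q[U]-X$.

A neighbor of $U'$ either lies in $X_1\cup X_2$, or lies in $N(U)$ and in the same component of $Q[U\cup N(U)]-X_2$ as $U'$. Hence $b(N(U'))\le6t^2q+b(N(U))/2\le12t^2q$, as required. Since $N(U')\subseteq X\cup N(U)$, the bags form a tree decomposition.

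It remains to bound the error. By (8),
$$\theta\,c_\theta(X)\le6t^2q\,\theta\le\frac{6t^2}{q}\sum_{v\in U}\theta\,c_\theta(v)^2.$$
Along a branch of the recursion $\theta(U)$ does not increase. While it stays the same, each step at least halves the sum in (8). So every vertex lies in at most two processed sets with a given $\theta$. By (7) and (9), the total error is at most $(156t^2+1)\,g(V(Q))/q$. □

The standard multiplicative weights argument removes the dependence on $g$. Le [20] uses a minimax step of the same kind for his cuts.

**Theorem 3.4.** *For $0<\delta<1$ one can compute, in time polynomial in $n$ and $1/\delta$, precision assignments $b_1,\dots,b_N$ of width $\mathcal O(1/\delta)$ such that*
$$\frac1N\sum_{j=1}^N2^{-b_j(v)}\le\delta\qquad\text{for every }v\in V(Q).$$
*The hidden constant depends only on $t$.*

*Proof.* Let $q$ be the smallest value allowed in Lemma 3.3 with $320t^2/q\le\delta/4$. Start with $g_1=1$. Compute $b_j$ from $g_j$ by Lemma 3.3, and put $g_{j+1}(v)=g_j(v)(1+2^{-b_j(v)})$. Since $2^y\le1+y$ on $[0,1]$,
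$$2^{\sum_j2^{-b_j(v)}}\le g_{N+1}(v)\le n(1+\delta/4)^N\le n\,2^{\delta N/2}.$$
The claim follows for $N=\lceil2\log_2(2n)/\delta\rceil$. □

## 4 An Algorithm for the Extension Problem

We now prove Theorem 2.2. The network is contracted to a cluster graph, and plans are encoded by distance labels on the clusters. The distance of a vertex will be certified by a chain of labels whose ranges add up to $\mathcal O(\log n)$ times its original distance. Theorem 3.4 can then be used with $\delta$ of order $1/\log n$.

Two known results are needed. Their proofs are polynomial time constructions.

**Theorem 4.1** (Chang et al. [7, Theorem 1.2 and Lemma 2.3]). *There is an integer $\kappa=\kappa(t)$ with the following property. For every $r>0$, a $K_t$-minor-free graph with positive edge lengths can be partitioned into connected clusters of diameter at most $r$, such that any two vertices at distance at most $r$ are joined by a path of length at most $\kappa r$ that meets at most $\kappa$ clusters.*

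Given a linear order of the vertices of a graph and an integer $h$, let $\mathrm{Reach}(i)$ be the set of all $y$ that are the smallest vertex on some path from $i$ to $y$ with at most $h$ edges. In particular $i\in\mathrm{Reach}(i)$.

**Theorem 4.2** (van den Heuvel et al. [19, Theorem 1.4]). *Every $K_t$-minor-free graph has an order with $|\mathrm{Reach}(i)|=\mathcal O(h^{t-1})$ for all $i$.*

We use the parameters
$$\eta=\frac{\varepsilon}{10\rho},\qquad H=\lfloor\log_2n\rfloor+1,\qquad m=\Bigl\lceil\frac{96\kappa}{\eta}\Bigr\rceil,$$
$$r=\frac{\eta}{mH},\qquad h=\kappa(2m+1),\qquad\delta=\frac{\eta^2}{16(h+2)H}.$$

Give every edge $e=uv$ of $G-S$ the *relative length* $\sigma_e=l_e/\min\{D(u),D(v)\}$, and let $\sigma(u,v)$ be the resulting distance in $G-S$. Along an edge, $D$ changes by a factor of at most $1+\sigma_e\le\exp(\sigma_e)$. Therefore
$$\sigma(u,v)\le\tfrac12\quad\Longrightarrow\quad D(u)\le2D(v)\ \text{ and }\ d(u,v)\le2\sigma(u,v)D(v).\tag{10}$$

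Apply Theorem 4.1 to $G-S$ with the lengths $\sigma$, and contract the clusters. The resulting graph $Q$ is $K_t$-minor-free. Each cluster is identified with one of its vertices, and $\hat v$ denotes the representative of the cluster of $v$. Order $Q$ according to Theorem 4.2.

A *tag* is a pair $(i,y)$ with $i\in V(Q)$ and $y\in\mathrm{Reach}(i)$. It holds what cluster $i$ knows about the distance from $y$ to the facilities. Two tags are *neighbors* if their first entries are equal or adjacent in $Q$. In addition, a symbol $\bot$ is a neighbor of every tag. It has label 0, and $S$ plays the role of its second entry. We write $\langle v\rangle=(\hat v,\hat v)$ for $v\notin S$, and $\langle v\rangle=\bot$ for $v\in S$.

Differences between labels are paid for by shortening paths. For this we use the rounding of Hassin [17].

**Lemma 4.3.** *Let $y$ be a vertex, let $y'$ be a vertex or the set $S$, and let $\Delta>0$. In polynomial time one can compute a number $\pi(y,y',\Delta)\le\min\{f(x):d^x(y,y')\le\Delta\}$ and, if it is finite, a reduction $x'$ of cost at most $\pi(y,y',\Delta)$ with $d^{x'}(y,y')\le(1+\eta)\Delta$.*

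*Proof.* Use the unit $\xi=\eta\Delta/n$. If $j\xi\ge l_e-u_e$, the edge $e$ may be traversed in $j$ units at cost $f_e(\max\{0,l_e-j\xi\})$. Let $\pi$ be the cost of a cheapest walk from $y$ to $y'$ with at most $n/\eta+n$ units. It is found by dynamic programming, and $x'$ combines the reductions along it. If $d^x(y,y')\le\Delta$, rounding up the lengths on a shortest path gives such a walk of cost at most $f(x)$. □

**Definition 4.4.** Let $b$ be a precision assignment of $Q$. A *$b$-labeling* gives every tag $\tau=(i,y)$ a label
$$\lambda(\tau)\in\bigl\{\,j\,2^{-b(i)}D(y):j=1,\dots,2^{b(i)}\bigr\},$$
and *opens* in every cluster $i$ at most one vertex $a_i$, with one of its options.

* The *price* of $\tau$ is 0 if $\tau=(i,i)$, a vertex $a_i$ is opened and $d(i,a_i)\le\lambda(\tau)$. Otherwise it is the minimum of $\pi(y,y',\lambda(\tau)-\lambda(\tau'))$ over all neighbors $\tau'$ with a smaller label, where $y'$ is the second entry of $\tau'$.
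* The *estimate* of a vertex $v\notin S$ is $d(v,a_{\hat v})$ if a vertex is opened in its cluster, and $d(v,\hat v)+\lambda(\langle v\rangle)$ otherwise.

The size, cost and value of the labeling are the sums of the entries $k$, $c$ and $\zeta$ of its options, where all prices are added to the cost and all weighted estimates are added to the value.

Note that a tag with the largest label $D(y)$ has price 0.

**Lemma 4.5.** *A labeling of finite cost yields a plan of the same size, of no larger cost, and of at most $1+\eta$ times its value.*

*Proof.* Let $F$ be the set of opened vertices. Let $x$ combine the reductions that realize the prices. Induction on the labels gives $d^x(y,S\cup F)\le(1+\eta)\lambda(i,y)$ for every tag $(i,y)$. The claim follows from the triangle inequality. □

For the converse, fix a plan $X$ with facilities $F$ and reduction $x$, and an $\varepsilon$-scattered set $F_0\subseteq F$. Put $\varphi(v)=d^x(v,S\cup F)$. By (10), every cluster contains at most one vertex of $F_0$. In every cluster that meets $F$ we open one vertex of $F$ with its option, taking it from $F_0$ if possible.

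A *link* leads from a tag $(i,y)$, its *tail*, to a neighbor with second entry $y'$. It has a length $\Delta\ge0$ and an edge set $E'$, such that the distance from $y$ to $y'$ is at most $\Delta$ when $x$ is applied only to $E'$. For every opened vertex $a_i$ we also allow a *final link* from $(i,i)$ to $\bot$, with length $d(i,a_i)$ and empty edge set.

A *segment* is a path that is a single edge, or that lies in $G-S$ and has relative length at most $mr$. The maximum of $D$ on a path $P$ is denoted by $D_P$.

**Lemma 4.6.** *Let $P$ be a segment from $a\notin S$ to $a'$. There is a chain of at most $h+2$ links from $\langle a\rangle$ to $\langle a'\rangle$ whose edge sets partition $E(P)$, whose total length is at most $l^x(P)+12\kappa rD_P$, and whose tails $(i,y)$ satisfy $D(y)\le2D_P$. The same holds with empty edge sets and $l(P)$ in place of $l^x(P)$.*

*Proof.* If $P$ is a single edge, one link suffices, and by (10) its length is at most $l^x(P)+4rD_P$.

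Otherwise cut $P$ greedily into maximal pieces that are single edges or have relative length at most $r$. Two consecutive pieces together have relative length more than $r$, so there are at most $2m+1$ pieces. By Theorem 4.1 there is a walk $\hat a=i_0,i_1,\dots,i_k=\hat a'$ in $Q$ with $k\le h$, all of whose vertices have relative distance at most $2\kappa r$ from $P$.

Let $y$ be the smallest vertex of this walk. Then $y\in\mathrm{Reach}(i_j)$ for all $j$. Choose $v$ on $P$ with $\sigma(v,y)\le2\kappa r$, and take the chain
$$\langle a\rangle\to(i_0,y)\to(i_1,y)\to\dots\to(i_k,y)\to\langle a'\rangle .$$
The first link has the edges of $P[a,v]$ and length $d(\hat a,a)+l^x(P[a,v])+d(v,y)$. The last link has the edges of $P[v,a']$ and length $d(y,v)+l^x(P[v,a'])+d(a',\hat a')$. The other links have no edges and length 0. The bounds follow from (10). For the last statement use $x=0$. □

**Lemma 4.7.** *There is a set of links with pairwise disjoint edge sets that contains, for every $v\notin S$, a chain from $\langle v\rangle$ to $\bot$ with the following properties. Its length is at most $\varphi(v)+4\eta\rho D(v)$, and the sum of $D(y)$ over its tails $(i,y)$ is at most $2\eta\rho D(v)/\delta$.*

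*Proof.* Let $T$ be a shortest path forest for $d^x$ with roots $S\cup F$, and let $P_v$ be the path from $v$ to its root. By the heavy path decomposition [25], the edges of $T$ can be partitioned into paths directed towards the roots such that every $P_v$ uses edges of at most $H$ of them. Cut each of these paths greedily into maximal segments.

Take the chain of Lemma 4.6 for every segment, and the chain with empty edge sets for every proper final part of a segment. Add all final links. The edge sets of these links are disjoint.

Fix $v$ and put $\Lambda=2\rho D(v)$. Since $l(P_v)\le\rho\varphi(v)\le\rho D(v)$, both $l(P_v)$ and the values of $D$ on $P_v$ are at most $\Lambda$. The path $P_v$ consists of complete segments and at most $H$ proper final parts. We call all of these its *pieces* and concatenate their chains. If the root $a$ lies in $F$, we append the final link of its cluster and count $a$ as one more piece. This link has length at most $4rD(a)$ and thus obeys the bounds of Lemma 4.6.

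Within each heavy path, group consecutive complete segments of $P_v$ into pairs, leaving out the last segment of $P_v$. At most $2H+2\le4/(mr)$ pieces remain unpaired. The union $P'$ of a pair avoids $S$ and is not a segment. Hence $mr<\sigma(P')\le l(P')/\min_{P'}D$, which gives
$$D_{P'}\le\min_{P'}D+l(P')\le\frac{2\,l(P')}{mr}.$$
Summing over all pieces $P$ we get
$$\sum_PD_P\le\frac{4\Lambda}{mr}+\frac{4\,l(P_v)}{mr}\le\frac{8\Lambda}{mr}.$$

Each proper final part has original length at most $mr\Lambda$. So the length of the chain is at most
$$\varphi(v)+Hmr\Lambda+96\kappa\Lambda/m\le\varphi(v)+2\eta\Lambda .$$
The sum of $D(y)$ over its tails is at most $16(h+2)\Lambda/(mr)=\eta\Lambda/\delta$. □

**Lemma 4.8.** *For one of the assignments $b$ of Theorem 3.4 there is a $b$-labeling of size at most $k(X)$, cost at most $c(X)$ and value at most $z(X)+7\eta\rho\sum_{v\notin F_0}w_vD(v)$.*

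*Proof.* We use the opened vertices chosen above and the links of Lemma 4.7. Neither depends on $b$. Given $b$, start with the largest labels. As long as there is a link $\tau\to\tau'$ of length $\Delta$ and an admissible label for $\tau$ that is larger than $\lambda(\tau')+\Delta$ and smaller than $\lambda(\tau)$, lower $\lambda(\tau)$ to this label. At the end every link with tail $\tau=(i,y)$ satisfies
$$\lambda(\tau)\le\lambda(\tau')+\Delta+2^{-b(i)}D(y).\tag{11}$$

A tag that was never lowered has price 0. For any other tag consider the link used last. Labels only decrease, so $\lambda(\tau)-\lambda(\tau')>\Delta$ still holds. The price of $\tau$ is therefore at most the cost of $x$ on the edge set of this link. Different tags use different links, and the edge sets are disjoint. Hence the prices add up to at most $f(x)$.

Now sum (11) along the chain of $v$ and average over $b_1,\dots,b_N$. By Lemma 4.7 and Theorem 3.4, the average of $\lambda(\langle v\rangle)$ is at most $\varphi(v)+6\eta\rho D(v)$. Every vertex in the cluster of $v$ is within distance $2rD(v)\le\eta D(v)$ of $v$. Thus the average estimate of $v$ is at most $\varphi(v)+7\eta\rho D(v)$, and for $v\in F_0$ the estimate is 0. At least one assignment gives a value not exceeding the average. □

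It remains to optimize over the $b$-labelings for a fixed $b$. This is a dynamic program on a nice form of the tree decomposition belonging to $b$.

The tags of a cluster with $b(i)=0$ have fixed labels and price 0. Such a cluster is removed from all bags and placed in a bag of its own. A *state* of a bag lists the labels of its tags and marks the tags whose price has been paid. By Theorems 3.4 and 4.2, a state consists of
$$\mathcal O(h^{t-1}/\delta)=\mathcal O\bigl(\eta^{-(t+2)}\log n\bigr)$$
bits.

A tag may be paid for through any neighbor in the current bag that has a smaller label. When a cluster leaves the bag, we decide which of its vertices to open, pay for its unmarked tags, and add the estimates of its vertices. These last payments use only the opened vertex, $\bot$ or neighbors with fixed labels. At a join node the labels must agree and the marks are united. Adjacent clusters with $b>0$ share a bag, so every labeling is considered with its correct cost, and no cost is underestimated.

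Let $\eta'$ be $\eta$ divided by twice the number of nodes of the decomposition. Divide the values into the classes $\{0\}$ and $[(1+\eta')^j,(1+\eta')^{j+1})$. Only polynomially many classes occur. For every state, size and class we keep one cheapest partial labeling. Sizes and costs are never rounded, and each node loses a factor of at most $1+\eta'$ in the value. Hence, for every labeling, the final table contains one of the same size, of no larger cost and of at most $1+\eta$ times its value.

**Algorithm 1** Computes the list of plans for the extension problem

1. Compute $D$, the relative lengths, the cluster graph $Q$ and the tags.
2. Compute the precision assignments $b_1,\dots,b_N$ of Theorem 3.4.
3. For $j=1,\dots,N$ run the dynamic program over the $b_j$-labelings.
4. Convert all labelings of finite cost in the final tables into plans by Lemma 4.5, and output them.

By Lemmas 4.8 and 4.5, the output contains a plan of size at most $k(X)$, cost at most $c(X)$ and value at most
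$$(1+\eta)^2\Bigl(z(X)+7\eta\rho\sum_{v\notin F_0}w_vD(v)\Bigr)\le(1+\varepsilon)z(X)+\varepsilon\sum_{v\notin F_0}w_vD(v).$$
The running time is polynomial in the input length and in the number $n^{\mathcal O((\rho/\varepsilon)^{t+2})}$ of states. This proves Theorem 2.2, and with it Theorems 2.3 and 2.7.

## 5 Conclusion

For nonnegative weights and bounded speed-up, the reverse and the upgrading $p$-median problem have a PTAS on every proper minor-closed class of undirected graphs, with arbitrary nondecreasing costs and with all constraints respected. By Proposition 2.1, unless $\mathcal P=\mathcal{NP}$, this extends neither to the class of all graphs nor to unbounded speed-up.

The running times are of theoretical interest only. The exponent is polynomial in $1/\varepsilon$ in Theorem 2.3 and exponential in Theorem 2.7, and we do not know whether it can be made independent of $\varepsilon$. We also leave open whether unbounded speed-up can be handled in polynomial time when the budget may be exceeded by a factor $1+\varepsilon$. Negative vertex weights and the center objective are not covered, since our rounding errors are one-sided and small only on average.
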